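# Sparse Regularised Optimal Transport Adapts to Every Point Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratically regularised optimal transport (QOT) of a dataset to itself produces a sparse bistochastic affinity matrix, which has been observed to adapt to uneven data. We prove that this adaptivity is a deterministic fact. On every point cloud of bounded doubling dimension, once neighbourhoods exceed a constant size, the exact dual potential is comparable at each point to the square of an explicit local radius. We draw two consequences. First, with polylogarithmic regularisation, the empirical potential, affinity matrix and Dirichlet form approach their population versions uniformly over *all* distributions on a bounded doubling set. Second, the eigenvalues and eigenvectors of the exact QOT Laplacian converge on non-compact manifolds with no lower bound on the density. This covers all log-concave laws, Gaussian mixtures and polynomial tails of index $\alpha>2$. For such tails we find the exact range of regularisations that works, and show that the entropic construction fails for every bounded bandwidth.

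## 1. Introduction

Data are rarely spread evenly. A sample of cells or images has dense cores, thin bridges and long tails, and a neighbourhood size that suits one region is wrong for another. Spectral methods are very sensitive to this: two poorly attached points can produce a leading eigenvector that says nothing about the rest of the data. The convergence theory of graph Laplacians mostly avoids the difficulty by assuming a compact manifold and a density bounded from below.

Zhang, Mordant, Matsumoto and Schiebinger (2023) proposed to let quadratically regularised optimal transport choose the neighbourhoods. In their experiments it works over a wide range of its parameter, and it gives informative eigenvectors where the entropic version gives noise. Their convergence theorem is pointwise, assumes a uniform density, and replaces the dual potential by a constant. They ask for finer results on the potentials, for the limiting operator in other settings, for a finite-sample theory, and for an explanation of the observed performance.

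We address these questions for the exact solution. Section 2 states the results, Section 3 applies them, and Section 4 lists open questions. The longer proofs are in the appendices.

### 1.1 Bistochastic affinity matrices and their limits

#### 1.1.1 The construction

Let $x_1,\dots,x_N\in\mathbb R^p$ with $N\ge3$, and let $\mathsf C_{ij}=|x_i-x_j|^2$. Let $\mathcal K^\circ$ be the set of symmetric non-negative matrices with unit row sums and zero diagonal. The affinity matrix is

$$W=\operatorname*{argmin}_{A\in\mathcal K^\circ}\ \langle A,\mathsf C\rangle+\frac\varepsilon2\|A\|_F^2 .\tag{QOT}$$

Other conventions for the constants only rescale $\varepsilon$. By the optimality conditions, a matrix $W\in\mathcal K^\circ$ solves (QOT) if and only if

$$W_{ij}=\varepsilon^{-1}[u_i+u_j-\mathsf C_{ij}]_+,\qquad i\ne j,\tag{1}$$

for some *potential* $u\in\mathbb R^N$. Frobenius projections of this kind go back to Zass and Shashua (2006). The entropic counterpart (Landa et al., 2021) is the matrix $W^{\rm ent}\in\mathcal K^\circ$ with off-diagonal entries of the form $\exp((u_i+u_j-\mathsf C_{ij})/\varepsilon)$.

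#### 1.1.2 Sparsity and stability

Wiesel and Xu (2024) determine the *largest* displacement in continuous self-transport, in terms of the smallest mass of a ball. Sharp local bounds for two marginals are due to Gvalani and Koch (2026), González-Sanz, Gvalani and Koch (2026), and González-Sanz and Nutz (2026a). They require regular densities bounded from below, so they do not apply to point clouds. The expansion of the optimal value by Garriz-Molina et al. (2024) uses the same local profile that appears below.

González-Sanz, del Barrio and Nutz (2025) prove limit theorems at fixed regularisation. González-Sanz and Nutz (2026b) prove stability of the potentials under assumptions on the marginals; see also the finite-sample bounds of González-Sanz, Nutz and Stromme (2026). Our estimates are pointwise, relative to the local scale, and uniform in the measure.

#### 1.1.3 Graph Laplacians

Spectral convergence is well understood under a lower bound on the density (García Trillos and Slepčev, 2018; Calder and García Trillos, 2022). For entropic normalisations, see Wormell and Reich (2021) and Cheng and Landa (2024). Divol (2026) treats metric measure spaces, with an error governed by the smallest mass of a ball.

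On unbounded domains, fixed bandwidths run into problems of connectivity (de Kergorlay, 2021). Berry and Harlim (2016) and Berry and Sauer (2019) analyse prescribed variable bandwidths in this setting. In QOT the bandwidths instead solve $N$ coupled nonlinear equations, and these have to be controlled at every point, including the most extreme ones.

### 1.2 Contributions

In this paper we:

- bound the exact potential and affinities from both sides on an arbitrary point cloud (Theorem 1);
- prove a finite-sample consistency theorem with no assumption of a manifold, a density or connectedness (Theorem 2);
- prove spectral convergence without compactness or a lower bound on the density, and identify the limit (Theorem 3);
- show that our conditions are sharp for polynomial tails, where the entropic method is inconsistent (Theorem 4).

The main difficulty is that the constraints involve only the sums $u_i+u_j$, so a large potential could be offset by negative ones nearby. We exclude this with one inequality. The matrix $(u_i+u_j-\mathsf C_{ij})$ is positive semidefinite on vectors with zero sum, a classical property of squared Euclidean distances. Testing it on $e_i-We_i$ gives

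$$u_i\gtrsim\varepsilon\sum_jW_{ij}^2 .$$

All potentials are therefore positive, and each row then bounds its own potential.

## 2. Theoretical contributions

Balls are closed, and $a\vee b=\max(a,b)$. A set is $(\Lambda,D)$-*doubling* if, for $0<s\le t$, its intersection with any ball of radius $t$ is covered by $\Lambda(t/s)^D$ sets of diameter at most $s$. In Sections 2.1 and 2.2, constants depend only on $(\Lambda,D)$, and not on the ambient dimension.

### 2.1 The potentials on an arbitrary point cloud

Let $n(x,t)$ be the number of data points in $B(x,t)$, and define

$$r(x)=\min\{t>0:\ t^2\,n(x,t)\ge\varepsilon\},\qquad r_i=r(x_i).$$

The function $r$ is 1-Lipschitz. It is a local form of the spread of Wiesel and Xu, and a relative of the facility location radius of Mettu and Plaxton (2003).

**Theorem 1.** *There are $c_0,c>0$ with the following property. Let the cloud be $(\Lambda,D)$-doubling, with $\max_ir_i^2\le c_0\varepsilon$. Let $W$ solve (QOT) for the cost $\mathsf C_{ij}+\xi_i+\xi_j+E_{ij}$, where $\xi$ is arbitrary and $E$ is symmetric with $|E_{ij}|\le c_0\min_kr_k^2$. Then the potential is unique and equals $u+\xi$, where*

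$$c\,r_i^2\le u_i\le\tfrac52r_i^2 .\tag{2}$$

*Moreover, for all $i\ne j$,*

$$c\,r_ir_j\,\mathbf 1\{|x_i-x_j|\le c(r_i\vee r_j)\}\ \le\ \varepsilon W_{ij}\ \le\ 12\,r_ir_j\,\mathbf 1\{|x_i-x_j|\le3(r_i\vee r_j)\}.\tag{3}$$

The hypothesis on the radii holds for every cloud with $N\ge1/c_0$ and $\varepsilon\ge\operatorname{diam}^2/c_0$. The terms $\xi$ and $E$ account for noise (Section 3.2).

### 2.2 Distribution-free consistency

Let $X_1,\dots,X_N$ be i.i.d. from a compactly supported law $\mu$, and put $\tilde\varepsilon=\varepsilon/(N-1)$. By Nutz (2024), there is a continuous population potential $u^\mu$ on $\operatorname{supp}\mu$ such that

$$k(x,y)=\tilde\varepsilon^{-1}\big[u^\mu(x)+u^\mu(y)-|x-y|^2\big]_+$$

satisfies $\int k(x,y)\,d\mu(y)=1$ for all $x\in\operatorname{supp}\mu$. The population optimal value is $V=\iint(|x-y|^2+\tilde\varepsilon k/2)\,k\,d\mu\,d\mu$. Let $W^\mu$ have zero diagonal and off-diagonal entries $k(X_i,X_j)/(N-1)$.

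**Theorem 2.** *There are $C,\nu>0$ with the following property. Let $\mu$ be any probability measure whose support is $(\Lambda,D)$-doubling and has diameter at most one. Let $C\log N\le\varepsilon\le N-1$ and $\eta=(\log N/\varepsilon)^\nu$.*

*(i) With probability at least $1-2N^{-2}$,*
$$\max_i\Big|\frac{u_i}{u^\mu(X_i)}-1\Big|+\|W-W^\mu\|_{\rm op}\le C\eta .$$

*(ii) For every 1-Lipschitz function $f$,*
$$\mathbb E\,\Big|\frac1N\sum_{i,j}W_{ij}\big(f(X_i)-f(X_j)\big)^2-\iint k(x,y)\big(f(x)-f(y)\big)^2d\mu\,d\mu\Big|\le C\eta\,(\log N)\,V .$$

The factor $V$ places (ii) at the scale of the Laplacian. For a positive continuous density on a closed $d$-manifold, both $V$ and the Dirichlet form of a non-constant smooth function have order $(\varepsilon/N)^{2/(d+2)}$. One polylogarithmic choice of $\varepsilon$ thus serves all distributions at once, including atoms, fractals and unions of strata of different dimensions.

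### 2.3 Spectral convergence without compactness

Let $\mathcal M\subset\mathbb R^p$ be a connected smooth embedded $d$-manifold without boundary. It need not be compact or complete. Let $X_1,X_2,\dots$ be i.i.d. from $\mu=\rho\,\mathrm{vol}$, where $\rho$ is continuous and positive on $\mathcal M$. Our first assumption says that $\mathcal M$ is star-shaped outside a compact core, and that the density has no deep valleys there.

**Assumption 1.** There are $\alpha>2$, $c>0$ and a bijection $\Psi:\mathcal M\to\Sigma\subset\mathbb R^q$, bi-Lipschitz for the Euclidean distances, such that, writing $\rho$ also for $\rho\circ\Psi^{-1}$:

- (a) the core $\Sigma\cap B(0,4)$ is compact;
- (b) $tz\in\Sigma$ whenever $z\in\overline\Sigma$, $0<t<1$ and $|tz|\ge1$;
- (c) $\rho(tz)\ge c\,t^{-d-\alpha}\rho(z)$ whenever $z\in\Sigma$, $0<t<1$ and $|tz|\ge1$.

**Assumption 2.** We have $\varepsilon=\varepsilon_N=o(N)$. There are deterministic $R_N\ge1$ and $0<s_N\le R_N$ such that $s_N^2\log(2R_N/s_N)=o(\varepsilon)$ and
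$$\mathbb P\big(\max_i|X_i|\le R_N,\ \max_ir_i\le s_N\big)\to1 .$$

Taking $s_N=R_N$ shows that Assumption 2 holds throughout the window

$$\max_{i\le N}|X_i|^2=o_{\mathbb P}(\varepsilon),\qquad\varepsilon=o(N).\tag{4}$$

This window involves neither the dimension nor an estimate of the density.

Put $h=(\varepsilon/N)^{1/(d+2)}$ and $\|f\|_N^2=N^{-1}\sum_if_i^2$. Let $\lambda_1^N\le\lambda_2^N\le\cdots$ be the eigenvalues of $h^{-2}(I-W)$. Define

$$\mathcal E(f)=\kappa_d\int_{\mathcal M}|\nabla f|^2\rho^{\frac d{d+2}}\,d\mathrm{vol},\qquad\kappa_d=\frac1{2(d+4)}\Big(\frac{d(d+2)}{2|S^{d-1}|}\Big)^{\frac2{d+2}},$$

on $\mathcal H=\{f\in L^2(\mu)\cap H^1_{\rm loc}:\mathcal E(f)<\infty\}$. The associated self-adjoint operator on $L^2(\mu)$ is

$$\mathcal Lf=-\kappa_d\,\rho^{-1}\operatorname{div}\big(\rho^{\frac d{d+2}}\nabla f\big).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $W$ solve (QOT) for the cost $\mathsf C_{ij}+\xi_i+\xi_j+E_{ij}$, where $E$ is symmetric and $\max|E_{ij}|=o_{\mathbb P}(h^2)$. Then $\mathcal L$ has discrete spectrum $0=\lambda_1<\lambda_2\le\cdots$. For every $k$, and eigenvectors $v_k^N$ for $\lambda_k^N$ with $\|v^N_k\|_N=1$,*

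$$\lambda_k^N\to\lambda_k\qquad\text{and}\qquad\min_{\varphi\in\ker(\mathcal L-\lambda_k)}\big\|v_k^N-(\varphi(X_i))_i\big\|_N\to0\qquad\text{in probability.}$$

## 3. Applications

### 3.1 Log-concave laws and Gaussian mixtures

Assumption 1 is trivial for closed manifolds, and it is preserved by smooth bi-Lipschitz embeddings. On $\mathbb R^d$, condition (c) is also preserved by finite mixtures.

It holds for every log-concave density, with $\mathcal M$ the interior of the support. Translate and dilate so that $B(0,4)\subset\mathcal M$. Exponential decay and concavity make $|z|^{d+\alpha}\rho(z)$ decreasing along rays beyond a fixed radius. Within that radius, $\rho(tz)\ge\min(\rho(0),\rho(z))\ge c\rho(z)$. Since $\max_i|X_i|=O_{\mathbb P}(\log N)$, Theorem 3 applies whenever $\log^2N\ll\varepsilon\ll N$.

For a finite mixture of non-degenerate Gaussians, even a *constant* $\varepsilon$ works. With probability tending to one, each point has squared Mahalanobis norm at most $2\log N+d\log\log N$ in its own component. Take $s_N=(\log N)^{-1/4}$. Then $B(X_i,s_N)$ contains a ball of radius $cs_N$ on which $\rho\ge N^{-1}\exp(c(\log N)^{1/4})$. Chernoff's inequality and a union bound give $n(X_i,s_N)\ge\log N$ for all $i$, so Assumption 2 holds with $R_N=\log N$.

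The proof of Theorem 3 is unchanged for a data-dependent parameter $\hat\varepsilon$ with $\hat\varepsilon/\varepsilon_N\to1$ in probability. The default rule of Zhang et al., which sets $\varepsilon$ to the mean of the cost matrix, is therefore spectrally consistent for Gaussian mixtures.

### 3.2 Heteroskedastic noise

Suppose that we observe $X_i+\zeta_i\in\mathbb R^m$, where $m\ge p$. Given the $X_i$, let the $\zeta_i$ be independent centred Gaussians with arbitrary covariances of operator norm $O(1/m)$. The observed cost has the form used above, with
$$\xi_i=|\zeta_i|^2,\qquad E_{ij}=2\langle X_i-X_j,\zeta_i-\zeta_j\rangle-2\langle\zeta_i,\zeta_j\rangle\quad(i\ne j).$$
For $m\ge\log N$, Gaussian tail bounds give $\max|E_{ij}|=O_{\mathbb P}(R_N\sqrt{\log N/m})$. Theorem 3 thus tolerates noise vectors of norm of order one when $m\gg R_N^2h^{-4}\log N$.

### 3.3 Heavy tails, and a comparison with the entropic method

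**Theorem 4.** *Let $\rho$ be a continuous density on $\mathbb R^d$ with $\rho(x)\asymp(1+|x|)^{-d-\alpha}$, and suppose that there is no noise.*

*(i) If $\alpha>2$, the convergence in Theorem 3 holds if and only if $N^{2/\alpha}\ll\varepsilon\ll N$.*

*(ii) If $0<\alpha\le2$, the spectrum of $\mathcal L$ is not discrete.*

*(iii) Let $\varepsilon\le N^{2/\alpha}/\log N$, as is eventually the case for every bounded sequence. With probability bounded away from zero, the first non-trivial eigenvector of $I-W^{\rm ent}$ has a fraction $1-o(1)$ of its squared norm on two points.*

*Proof.* For (ii), a bump function on the annulus $R<|x|<2R$ has Rayleigh quotient of order $R^{2(\alpha-2)/(d+2)}$. This is bounded over infinitely many disjoint annuli.

Sufficiency in (i) follows from (4). If $\varepsilon/N\not\to0$, then $\lambda_k^N\le2h^{-2}$ is bounded uniformly in $k$ along a subsequence, whereas $\lambda_k\to\infty$.

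It remains to treat QOT with $\varepsilon\le AN^{2/\alpha}$ along a subsequence, and the entropic case, where we take $A=1$. Put $R=\sqrt A\,N^{1/\alpha}$. The sets $B(8Re_1,R)$ and $\{|x|>R\}$ both have mass of order $1/N$. So, with probability bounded below, two points (labelled 1 and 2) lie in $B(8Re_1,R)$ and all others lie in $B(0,R)$. Call the latter *inner*.

For both methods, $u_a+u_b\le\mathsf C_{ab}+R^2$ for all $a\ne b$, and $W_{ab}\ge N^{-2}$ implies $u_a+u_b\ge-2R^2$. Given an inner $k$ and $N\ge7$, there are inner $a,b\ne k$ with $W_{ab}\ge N^{-2}$. Adding the bounds for $u_k+u_a$ and $u_k+u_b$ gives $u_k\le6R^2$. As $u_1+u_2\le5R^2$, we may assume $u_1\le3R^2$. Hence
$$u_1+u_k-\mathsf C_{1k}\le-27R^2\quad\text{for all inner }k .$$
For QOT this gives $W_{12}=1$ and $\lambda^N_2=0$, which proves (i).

In the entropic case it gives $1-W_{12}\le e^{-26R^2/\varepsilon}$. Testing with the centred indicator of $\{1,2\}$ bounds the second eigenvalue of $I-W$ by $2e^{-26R^2/\varepsilon}$. Every inner $k$ has an inner $a$ with $W_{ka}\ge N^{-2}$, so $u_k\ge-8R^2$. Thus $W_{ab}\ge e^{-20R^2/\varepsilon}$ for distinct inner $a,b$.

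For the unit eigenvector $v\perp\mathbf 1$, with inner mean $\bar v$, we obtain $\sum_{a\text{ inner}}(v_a-\bar v)^2\le2/(N-2)$. Also $(N-2)\bar v^2=(v_1+v_2)^2/(N-2)\to0$. This proves (iii). ∎

## 4. Conclusion and open questions

QOT selects, at every point of every cloud, a radius at which the number of neighbours times the squared radius is of order $\varepsilon$. This makes it consistent over a wide range of $\varepsilon$, including in settings where no bounded entropic bandwidth works.

Several questions remain. The exponent $\nu$ given by our proof is small, and Theorem 3 has no rate. Theorem 2 applies to unions of strata of different dimensions, but we have not identified the limiting spectrum there. Finally, the distortion $E$ must be smaller than the squared bandwidth, so our results do not explain the behaviour of QOT under stronger noise.

## Appendix A. Arbitrary point clouds

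Constants depend only on $(\Lambda,D)$. We take $c_0\le1/25$ and decrease it finitely many times.

### A.1 The two-sided bounds

Given $\theta\in(0,\frac12]$ and $\beta>0$, call $j$ *light* if $n(x_j,\theta r_j)<\beta\varepsilon/r_j^2$, and *heavy* otherwise.

**Lemma 5.** *For $x\in\mathbb R^p$, $s>0$ and $A\ge1$, the set $\{j:r_j\ge s,\ |x_j-x|\le Ar_j\}$ has at most $CA^D\varepsilon/s^2$ elements. At most $C(A/\theta)^D\beta\varepsilon/s^2$ of them are light.*

*Proof.* The points with $r_j\in[t,2t)$ lie in $B(x,2At)$. Cover them by $\Lambda(2A/\theta)^D$ sets of diameter at most $\theta t$. A set containing a light one has fewer than $\beta\varepsilon/t^2$ points. Summing over $t=2^ks$ gives the second claim. For $\theta=\frac12$ and $\beta=4$ every index is light, which gives the first. ∎

The vector $\xi$ only shifts the potential, so we take $\xi=0$. Set $E_{ii}=0$ and $\tau=\max|E_{ij}|$. For any $u\in\mathbb R^N$, let
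$$G_{ij}=u_i+u_j-\mathsf C_{ij}-E_{ij},\qquad W_{ij}=\varepsilon^{-1}[G_{ij}]_+\mathbf 1\{i\ne j\},\qquad m_i=\sum_jW_{ij}.$$
Let $\deg i$ be the number of $j$ with $W_{ij}>0$. Call $u$ *admissible* if $u_i\le\varepsilon/8$ and $0.9\le m_i\le1.1$ for all $i$.

**Lemma 6.** *Suppose that $m_j\le1.1$ for all $j$.*

*(i) If all $u_j\le\varepsilon/8$, and $m_i\ge0.9$, then $u_i\ge\varepsilon/(5\deg i)-2\tau$.*

*(ii) If all $u_j\ge-2\tau$, then $u_j\le(|x_i-x_j|+r_i)^2+\frac32r_i^2$ for all $i,j$.*

*Proof.* (i) Let $w_j=W_{ij}/m_i$ and $a=e_i-w$. Since $\sum a_j=0$ and $\sum|a_j|=2$,
$$2u_i-2(Gw)_i+w^\top Gw=a^\top Ga=2\Big|\sum_ja_jx_j\Big|^2-a^\top Ea\ge-4\tau .$$
We have $(Gw)_i=\varepsilon m_i|w|^2\ge0.9\,\varepsilon|w|^2$. Also $G\le\varepsilon W+\frac\varepsilon4I$ entrywise and $\|W\|_{\rm op}\le1.1$, so $w^\top Gw\le1.35\,\varepsilon|w|^2$. Thus $2u_i\ge0.45\,\varepsilon|w|^2-4\tau$. Finally, $|w|^2\ge1/\deg i$.

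(ii) The ball $B(x_i,r_i)$ contains at least $\varepsilon/r_i^2-1\ge0.96\,\varepsilon/r_i^2$ points $x_l$ with $l\ne j$. Each satisfies $G_{jl}\ge u_j-3\tau-(|x_i-x_j|+r_i)^2$. Now use $m_j\le1.1$ and $3\tau\le0.12\,r_i^2$. ∎

*Proof of Theorem 1.* **Step 1: an admissible potential.** Maximise
$$2\sum_iu_i-\frac1{2\varepsilon}\sum_{i\ne j}[G_{ij}]_+^2$$
over $\{u:u_i\le\varepsilon/8\text{ for all }i\}$. The objective tends to $-\infty$ at infinity on this set, so a maximiser exists. The partial derivatives are $2(1-m_i)$. Hence $m_i\le1$, with equality unless $u_i=\varepsilon/8$.

By Lemma 6(i), all $u_i\ge-2\tau$. By Lemma 6(ii), $u_i\le\frac52r_i^2<\varepsilon/8$. So every $m_i=1$, and $W$ solves (QOT) by (1). We now prove (2) and (3) for *every* admissible $u$.

**Step 2: upper bounds.** Lemma 6 gives $u_i\le\frac52r_i^2$. So $G_{ij}>0$ forces $|x_i-x_j|\le3(r_i\vee r_j)$. If in addition $r_i\le r_j$, Lemma 6(ii) gives
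$$G_{ij}\le6r_i^2+2r_i|x_i-x_j|\le12\,r_ir_j .$$

**Step 3: lower bounds.** We may suppose that $u_i\le r_i^2/4$. If $r_j\le r_i/4$, then $|x_i-x_j|\ge\frac34r_i$, because $r$ is 1-Lipschitz. In that case
$$G_{ij}\le\big(\tfrac14+\tfrac5{32}+\tfrac1{25}-\tfrac9{16}\big)r_i^2<0 .$$
So every neighbour $j$ of $i$ has $r_j>r_i/4$ and $|x_i-x_j|\le12r_j$. Lemma 5 gives $\deg i\le C\varepsilon/r_i^2$, and Lemma 6(i) gives (2) when $c_0$ is small. The lower bound in (3) follows from (2) after decreasing $c$ and $c_0$.

Two potentials differ by a vector $\phi$ with $\phi_i+\phi_j=0$ whenever $W_{ij}>0$. Lemma 7 below shows that $\phi=0$. ∎

Summing (3) over dyadic ranges of $r_j$ with Lemma 5 shows that little mass goes to larger scales:

$$\sum_{j:\,r_j\ge Kr_i}W_{ij}\le C/K,\qquad K\ge1.\tag{5}$$

### A.2 Stability

The next lemma says that the graph is uniformly far from bipartite.

**Lemma 7.** *Let $u$ be admissible, and put $b_{ij}=\varepsilon W_{ij}/(r_i\vee r_j)^2\in[0,12]$. For all $\phi\in\mathbb R^N$,*
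$$\varepsilon\sum_i\phi_i^2/r_i^2\le C\sum_{i,j}b_{ij}(\phi_i+\phi_j)^2 .$$

*Proof.* By (3), fix $\theta$ so that $b_{jl}\ge c$ whenever $j\ne l$ and $x_j,x_l\in B(x_i,\theta r_i)$. By (5), fix $K$ so that

$$\sum_{j:\,r_j\le Kr_i}b_{ij}\ge\frac{\varepsilon}{2K^2r_i^2}.\tag{6}$$

Then
$$\varepsilon\phi_i^2/r_i^2\le4K^2\sum_{j:\,r_j\le Kr_i}b_{ij}\big((\phi_i+\phi_j)^2+\phi_j^2\big).$$
Sum this over light $i$. By Lemma 5, a given $j$ receives a non-zero term from at most $C\beta\varepsilon/r_j^2$ of them. Fix $\beta$ so small that the terms $\phi_j^2$ total at most $\frac\varepsilon2\sum_j\phi_j^2/r_j^2$.

For heavy $i$, let $Q_i$ be the set of the other indices in $B(x_i,\theta r_i)$. If $c_0\le\beta/4$, then $|Q_i|\ge\beta\varepsilon/(2r_i^2)\ge2$. Square the identity $2\phi_i=(\phi_i+\phi_j)+(\phi_i+\phi_l)-(\phi_j+\phi_l)$ and average over distinct $j,l\in Q_i$. This gives
$$\frac{\varepsilon\phi_i^2}{r_i^2}\le C\sum_{j\in Q_i}b_{ij}(\phi_i+\phi_j)^2+\frac{Cr_i^2}\varepsilon\sum_{j,l\in Q_i}b_{jl}(\phi_j+\phi_l)^2 .$$
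Each $j$ lies in at most $C\varepsilon/r_j^2$ sets $Q_i$, all with $r_i\le2r_j$. Summing over heavy $i$ and adding the light part finishes the proof. ∎

**Proposition 8.** *There is $\nu>0$ with the following property. Let $E=0$ and $\max r_i^2\le c_0\varepsilon$. Let $u,u'$ be admissible, with matrices $W,W'$ whose row sums are within $\delta\in(0,0.1]$ of one. Then*
$$|u_i-u_i'|\le C\delta^\nu r_i^2,\qquad\|W-W'\|_{\rm op}\le C\delta^\nu,\qquad\sum_{i,j}|W_{ij}-W'_{ij}|\,\mathsf C_{ij}\le C\delta^\nu L\sum_ir_i^2,$$
*where $L=1+\log(\max r_i/\min r_i)$.*

*Proof.* We combine a truncation with exponential weights in the manner of Agmon (1982). Let $v=u-u'$, so that $|v_i|\le\frac52r_i^2$. Then
$$\varepsilon(W_{ij}-W'_{ij})=a_{ij}(v_i+v_j),\qquad a_{ij}=\mathbf 1\{i\ne j\}\int_0^1\mathbf 1\{G_{ij}>s(v_i+v_j)\}\,ds .$$
We have $1\ge a_{ij}\ge\min(1,b_{ij}/5)\ge b_{ij}/12$. Also $a_{ij}=0$ unless $|x_i-x_j|\le3(r_i\vee r_j)$.

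**Step 1: an energy estimate.** Fix an index $o$. Rescale the distances, the potentials and $\varepsilon$ so that $r_o=1$. Let $\gamma\le\frac14$ and $t$ be small, and put $R=t^{-3/\gamma}$ and $I=\{i:r_i\le R\}$. Define
$$\psi_i=\operatorname{sign}(v_i)[|v_i|-t]_+,\qquad\omega_i=r_i^{-\gamma}e^{-\gamma|x_i-x_o|/R},\qquad\phi_i=\omega_i\psi_i\mathbf 1\{i\in I\},$$
and let $Y=\sum\phi_i^2/r_i^2$. With $q_i=\sum_{j\notin I}(W_{ij}+W'_{ij})\le3$, the row sums give
$$\Big|\sum_{j\in I}a_{ij}(v_i+v_j)\Big|\le\varepsilon(2\delta+q_i).$$
By the definition of the truncation, $(v_i+v_j)\psi_i\ge(\psi_i+\psi_j)\psi_i$. Multiply the inner sum by $\omega_i^2\psi_i$, sum over $i\in I$ and symmetrise:

$$\frac12\sum_{i,j\in I}a_{ij}\big[(\phi_i+\phi_j)^2+\chi_{ij}\phi_i\phi_j\big]\le\varepsilon\sum_i(2\delta+q_i)\,\omega_i|\phi_i|,\tag{7}$$

where $\chi_{ij}=\omega_i/\omega_j+\omega_j/\omega_i-2$.

Consider a pair in $I$ with $a_{ij}>0$ and $r_j\le r_i$. Then $|\log(\omega_i/\omega_j)|\le\gamma(3+\log(r_i/r_j))$, so $\chi_{ij}\le C\gamma(r_i/r_j)^{1/2}$. Writing $\phi_i\phi_j=(\phi_i+\phi_j)\phi_j-\phi_j^2$ gives
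$$\chi_{ij}\phi_i\phi_j\ge-\tfrac12(\phi_i+\phi_j)^2-C\gamma\,(r_i/r_j)\,\phi_j^2 .$$
For fixed $j$, Lemma 5 bounds the sum of $r_i/r_j$ over such $i$ by $C\varepsilon/r_j^2$. The left side of (7) is therefore at least $\frac14\sum_{i,j\in I}a_{ij}(\phi_i+\phi_j)^2-C\gamma\varepsilon Y$.

Apply Lemma 7 to $\phi$. The pairs with exactly one index in $I$ contribute at most $C\varepsilon\sum q_i\phi_i^2/R^2\le C\varepsilon\sum q_i\omega_i|\phi_i|$. Fixing $\gamma$ small, we get $Y\le C\sum(\delta+q_i)\omega_i|\phi_i|$. By Cauchy–Schwarz,

$$Y\le C\sum_{i\in I,\ \psi_i\ne0}(\delta^2+q_i)\,\omega_i^2r_i^2 .\tag{8}$$

**Step 2: the right side of (8).** For small $t$, $\psi_i\ne0$ implies $r_i\ge t$. By Lemma 5, for $s\le R$ and $k\ge1$, at most $C(kR/s)^D\varepsilon/s^2$ points of $B(x_o,kR)$ have $r_i\in[s,2s)$. Summing over integers $k$ and dyadic $s$ bounds the $\delta^2$ part by $C\varepsilon\delta^2R^Dt^{-D-1}$.

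A neighbour $j\notin I$ of an index $i\in I$ with $x_i\in B(x_o,kR)$ satisfies $|x_j-x_o|\le(k+3)r_j$. There are at most $Ck^D\varepsilon/R^2$ such $j$, and their row sums are bounded. So the $q_i$ in this ball total at most $Ck^D\varepsilon/R^2$. Since $r_i^{2-2\gamma}\le R^{2-2\gamma}$ on $I$, the $q_i$ part is at most $C\varepsilon R^{-2\gamma}=C\varepsilon t^6$.

Choose $t=\delta^{2/(3D/\gamma+D+7)}$. Then $Y\le C\varepsilon t^6$.

**Step 3: the pointwise bound.** We claim that $|v_o|\le Ct$, which is trivial unless $t$ is small. Let $J=\{j:r_j\le1/t\}\subset I$. By (5) and (6),
$$\Big|\sum_{j\in J}a_{oj}(v_o+v_j)\Big|\le C\varepsilon t,\qquad\sum_{j\in J}a_{oj}\ge c\varepsilon .$$
For $j\in J$ with $a_{oj}>0$, we have $|v_j|\le t+|\psi_j|$ and $\psi_j^2\le Ct^{-3}\phi_j^2/r_j^2$. Hence $|v_o|\le Ct+C(t^{-3}Y/\varepsilon)^{1/2}\le Ct$. Undoing the scaling gives $|v_i|\le Ct\,r_i^2$ for every $i$.

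**Step 4: the matrices.** By Lemma 5, the part of $W-W'$ with $r_j/r_i\in[1/K,K]$ has absolute row sums at most $CtK^{D+4}$. By (5), the part with $r_j>Kr_i$ has absolute row sums at most $C/K$, and its absolute column sums are bounded. The remaining part is the transpose of the latter. Schur's test gives $\|W-W'\|_{\rm op}\le CtK^{D+4}+CK^{-1/2}$, and we take $K=t^{-1/(D+5)}$.

The row equation gives $|v_i|\sum_ja_{ij}\le2\delta\varepsilon+\sum_ja_{ij}|v_j|$. Consequently
$$\sum_j|W_{ij}-W'_{ij}|\le2\delta+Ct\,\varepsilon^{-1}\sum_ja_{ij}r_j^2 .$$
Multiply by $r_i^2$ and sum over $i$. By Lemma 5, $\sum_{i:\,r_i\ge r_j}a_{ij}r_i^2\le C\varepsilon L$, so $\sum_{i,j}a_{ij}r_i^2r_j^2\le C\varepsilon L\sum_jr_j^2$. Since $\mathsf C_{ij}\le9(r_i^2+r_j^2)$ on edges, the last claim follows. ∎

*Proof of Theorem 2.* The cost takes values in $[0,1]$. Comparing the marginal identities at two points shows that $u^\mu$ has oscillation at most one. The identity at a maximum point then gives $0<\max u^\mu\le\frac32$. Hence $|u^\mu|\le2$ and $\tilde\varepsilon k\le3$.

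Given $X_i$, the $i$th row sum of $W^\mu$ has mean one and independent terms in $[0,3/\varepsilon]$. By Chernoff's inequality, all row sums are within $\delta=(27\log N/\varepsilon)^{1/2}$ of one, outside an event of probability at most $2N^{-2}$. Also $\varepsilon/N\le r_i^2\le1$. So, off that event, $u_i'=u^\mu(X_i)$ is admissible, and (i) follows from Proposition 8 and (2), with a smaller $\nu\le\frac12$.

For (ii), note that $\int u^\mu d\mu\le V$ and $V\ge\tilde\varepsilon/2$. Both Dirichlet forms are at most one, so the exceptional event contributes at most $2N^{-2}\le CV/\varepsilon$. Off that event, replacing $W$ by $W^\mu$ changes the empirical form by at most $C\eta(\log N)N^{-1}\sum_iu^\mu(X_i)$. In expectation this is at most $C\eta(\log N)V$.

The form of $W^\mu$ is an unbiased U-statistic. Its kernel $H$ satisfies $0\le H\le3/\tilde\varepsilon$, $\mathbb E[H\mid X_1]\le1$ and $\mathbb EH\le V$. Its variance is therefore at most $CV/N\le CV^2/\varepsilon$. ∎

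## Appendix B. Spectral convergence

### B.1 Counting points

Write $\#A$ for the number of sample points in $A$, and $A^t$ for the $t$-neighbourhood of $A$.

**Lemma 9.** *Fix $\gamma\in(0,1)$. With probability tending to one, for all $0<s\le s_N/\gamma$ and all Borel sets $A\subset B(0,R_N/\gamma)$ of diameter at most $s$,*
$$\#A\le(1+\gamma)N\mu(A^{\gamma s})+\gamma\varepsilon/s^2,\qquad N\mu(A)\le(1+\gamma)\#A^{\gamma s}+\gamma\varepsilon/s^2 .$$

*Proof.* For a dyadic cube $Q$ of side $b$ and $\eta\in(0,1)$, Bernstein's inequality gives
$$\mathbb P\big(|\#Q-N\mu(Q)|>\eta(N\mu(Q)+\varepsilon/b^2)\big)\le2e^{-\eta^2\varepsilon/(3b^2)} .$$
For $b\le s_N$, at most $(C_\gamma R_N/b)^p$ such cubes meet $B(0,R_N/\gamma)$. By Assumption 2, the union bound over all these cubes and sides tends to zero. Cover $A$ by at most $C_\gamma$ cubes of side $b\in(\gamma s/(2\sqrt p),\gamma s/\sqrt p]$, and take $\eta$ small in terms of $\gamma$. ∎

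Convergence in probability can be checked along subsequences. We may therefore fix a realisation on which the event in Assumption 2, and that of Lemma 9 for each $\gamma=1/k$, hold eventually, and on which $\max|E_{ij}|=o(h^2)$. We also assume that the empirical measure converges weakly, and that the law of large numbers holds for the countably many functions used below. From now on $N$ is large, and constants do not depend on $N$.

We have $h=O(s_N)$. Otherwise, along a subsequence, Lemma 9 would give the contradiction $\varepsilon\le s_N^2\,n(X_1,s_N)\le CNs_N^{d+2}+\varepsilon/2<\varepsilon$. Hence $Nh^d=\varepsilon/h^2\to\infty$. Lemma 9 now shows that, whenever $y_N\to y$ in $\mathcal M$,

$$\frac1{Nh^d}\sum_j\delta_{(X_j-y_N)/h}\ \longrightarrow\ \rho(y)\,\mathrm{Leb}_{T_y\mathcal M}\quad\text{vaguely}.\tag{9}$$

In particular, $r\asymp h$ on each compact subset of $\mathcal M$.

Put $z_i=\Psi(X_i)$ and $\hat z=z/|z|$. The radii of the clouds $(X_i)$ and $(z_i)$ are comparable at corresponding points. So we may use either set of coordinates, at the price of constants. In $z$-coordinates, $\mu$ is comparable to $\rho$ times $d$-dimensional Hausdorff measure on $\Sigma$, and Assumption 1 gives

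$$\mu(tA)\ge c\,t^{-\alpha}\mu(A)\quad\text{if }t\le1\text{ and }tA\subset\{|z|\ge1\}.\tag{10}$$

Each dyadic shell of $\Sigma$ is a dilate of a subset of the core. Hence $\rho$ is bounded, $\mathrm{vol}(\mathcal M\cap B(0,R))\le CR^d$ for $R\ge1$, and each bounded part of $\mathcal M$ is covered by $O(s^{-d})$ sets of diameter $s\le1$.

For $|z_i|\ge1$, put $\sigma_i=r_i/|z_i|$. Since $r$ is 1-Lipschitz and small on the core, $\sigma_i\le C$. If $|z_i|\ge2$ and $\sigma_i\le\frac14$, then (10) with $t=2/|z_i|$ gives $\mu(B(z_i,2r_i))\le C|z_i|^{-\alpha}\sigma_i^d$. Lemma 9 gives $\varepsilon\le CNr_i^2\mu(B(z_i,2r_i))$. Therefore

$$\sigma_i\ge c\min\big(1,\ h|z_i|^{(\alpha-2)/(d+2)}\big)\quad\text{for }|z_i|\ge2.\tag{11}$$

Thus $\min r_i\ge ch$, and Theorem 1 applies. As before, we take $\xi=0$.

### B.2 The potentials on compact sets

Let $\ell(y)=\big(d(d+2)/(2|S^{d-1}|\rho(y))\big)^{1/(d+2)}$. Integration in polar coordinates gives

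$$\rho\int_{\mathbb R^d}[\ell^2-|w|^2]_+\,dw=1,\qquad\rho\int_{\mathbb R^d}[\ell^2-|w|^2]_+\,w_1^2\,dw=\frac{\ell^2}{d+4}.\tag{12}$$

**Lemma 10.** *For each compact $K\subset\mathcal M$, $\max_{X_i\in K}|2u_i/h^2-\ell(X_i)^2|\to0$.*

*Proof.* Fix $y\in\mathcal M$. Let $M$ and $m$ be the largest and smallest subsequential limits of $u_i/h^2$ over all choices $i=i_N$ with $X_i\to y$. By (2), $0<m\le M<\infty$.

For such $i$, neighbours outside a fixed compact neighbourhood of $y$ have $r_j\ge c$. By (5) they carry mass $O(h)$. The other neighbours lie within $Ch$ of $X_i$, so
$$\frac1{Nh^d}\sum_{|X_j-X_i|\le Ch}\Big[\frac{u_i+u_j-|X_i-X_j|^2}{h^2}\Big]_+\to1 .$$
Let $F(s)=\rho(y)\int[s-|w|^2]_+dw$. By (9), a sequence with $u_i/h^2\to M$ gives $F(M+m)\le1$. A sequence with $u_i/h^2\to m$ gives $F(M+m)\ge1$. So $F(M+m)=1$, and neither inequality has any slack.

On $B(X_i,\sqrt m\,h)$ the bracket is positive. Hence, along any sequence of the first kind, the mean of $|u_j/h^2-m|$ over this ball tends to zero. Along any sequence of the second kind, the mean of $|u_j/h^2-M|$ does.

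Start from a sequence $i$ of the first kind. We can then choose a sequence $i'$ of the second kind in $B(X_i,\sqrt m\,h/2)$. This smaller ball has order $Nh^d$ points and lies in both $B(X_i,\sqrt m\,h)$ and $B(X_{i'},\sqrt m\,h)$. So $M=m$, and $2m=\ell(y)^2$ by (12). ∎

### B.3 Exclusion of spurious eigenvectors

In this section all distances and radii refer to the cloud $(z_i)$. For $f\in\mathbb R^N$, put
$$\Gamma_i=\sum_jW_{ij}(f_i-f_j)^2,\qquad\mathcal D(f)=\sum_i\Gamma_i,\qquad\mathcal E_N(f)=\frac{\mathcal D(f)}{2Nh^2}.$$
Thus $\mathcal E_N$ is the quadratic form of $h^{-2}(I-W)$ for the norm $\|\cdot\|_N$. The first lemma moves any point to nearby heavy points, without concentrating mass.

**Lemma 11.** *For every $\theta\in(0,\frac12]$ there are $\beta>0$ and a stochastic matrix $P$ with the following properties, where $C$ does not depend on $\theta$.*

- *$P_{ij}>0$ only if $j$ is heavy and $|z_i-z_j|\le Cr_i$.*
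- *$P_{ij}\le Cr_j^2/\varepsilon$.*
- *$|f-Pf|^2\le8\mathcal D(f)$ for all $f$.*

*Proof.* Fix a large $K$. Call a step $i\to j$ a *drop* if $r_j<r_i/K$. Call it *regular* if $j$ is heavy and $r_i/K\le r_j\le Kr_i$. By (3), (5) and Lemma 5, all other steps from $i$ have total weight at most $C/K+C_{K,\theta}\beta$. For small $\beta$ this is at most $\frac12$.

Delete those steps and renormalise the rows. We obtain a stochastic matrix $Q+P_1\le2W$, where $Q$ contains the drops and $P_1$ the regular steps. By (5) the column sums of $Q$ are at most $\frac14$, so $\|Q\|_{\rm op}\le\frac12$.

Let $P=\sum_{n\ge0}Q^nP_1$, the law of the position after the first regular step. Then $I-P=(I-Q)^{-1}(I-Q-P_1)$, and Jensen's inequality gives the third property. The first holds because radii decrease geometrically along drops. For the second, $(P_1)_{lj}\le Cr_j^2/\varepsilon$, and this entry vanishes unless $r_l\in[r_j/K,Kr_j]$. A sequence of drops visits that range at most three times. ∎

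For each dyadic $\sigma$, partition the unit sphere into the Voronoi cells of a maximal $\sigma$-separated set. For such a cell $\Theta$ and a dyadic $R\ge2$, define the *tube*
$$T=\{i:\ R\le|z_i|<2R,\ \ \sigma\le\sigma_i<2\sigma,\ \ \hat z_i\in\Theta\}.$$
Write $R_T,\sigma_T,\Theta_T$ for its parameters. The non-empty tubes partition $\{i:|z_i|\ge2\}$, and they satisfy $ch\le\sigma_T\le C$. Put $n_T=\varepsilon/(\sigma_TR_T)^2$ and $w_T=\sigma_Tn_T$, and let
$$A_T(f)=\max\Big\{\sum_{i\in T}p_if_i^2:\ 0\le p_i\le1/n_T,\ \sum_ip_i\le1\Big\}.$$
For a unit vector $\omega$, each pair $(\sigma_T,R_T)$ has boundedly many tubes with $\operatorname{dist}(\omega,\Theta_T)\le C\sigma_T$. Summing geometric series gives

$$\sum\big\{w_T:\ \sigma_T\ge\sigma,\ R_T\ge R,\ \operatorname{dist}(\omega,\Theta_T)\le C\sigma_T\big\}\le\frac{C\varepsilon}{\sigma R^2}.\tag{13}$$

The following inequality of Hardy type holds for the exact graph.

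**Proposition 12.** *For all $f$, $\ S:=\sum_Tw_TA_T(f)\le C\big(\mathcal D(f)+h^2|f|^2\big)$.*

*Proof.* We move each point along a ray until it reaches either the core or a much finer tube. Let $\theta$ be small, and take $\beta$ and $P$ from Lemma 11. Constants $c',C'$ may depend on $\theta$, while $c,C$ do not.

**Step 1: rays.** Let $j$ be heavy, with $|z_j|>\frac32$. For $t\le1$ with $t|z_j|\ge\frac54$, put $B_t=B(tz_j,3\theta tr_j)$. Lemma 9 gives $N\mu(B(z_j,2\theta r_j))\ge\beta\varepsilon/(4r_j^2)$. By (10) and Lemma 9 again,

$$\#B_t\ge c'\varepsilon/(tr_j)^2,\qquad\text{and hence}\qquad r(tz_j)\le C'tr_j.\tag{14}$$

Let $M$ be a large constant, take $\theta<1/M$, and draw $U$ uniformly in $[\frac54,\frac32]$. Decrease $t$ from 1, and stop at the first value $t_*$ for which either

- (A) $t|z_j|\ge3$ and $r(tz_j)\le M\theta tr_j$, or
- (B) $t|z_j|=U$.

The function $r$ is continuous and varies by a bounded factor on the core. So $r(tz_j)\ge cM\theta tr_j$ for all $t\in[t_*,1]$. We can therefore fix $M$, independently of $\theta$, so that the sample points in $B(tz_j,4\theta tr_j)$ have radii within a factor 2 of $r(tz_j)$, and so that, by (3), any two of them are joined with $\varepsilon W\ge c'(tr_j)^2$.

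Let $t_a=\max(t_*,(1-\theta\sigma_j)^a)$, for $a=0,1,\dots$ until $t_*$ is reached. Let $\bar f_a$ be the mean of $f$ over $B_{t_a}$, and $\bar f_*$ its mean over $B_{t_*}$. Since $B_{t_{a+1}}\subset B(t_az_j,4\theta t_ar_j)$, Jensen's inequality and (14) give
$$(f_j-\bar f_0)^2\le C'\Gamma_j,\qquad(\bar f_a-\bar f_{a+1})^2\le\frac{C'(t_ar_j)^2}\varepsilon\sum_{z_l\in B_{t_a}}\Gamma_l .$$
The balls have bounded overlap, and $\sum_at_a\le C'/\sigma_j$. Cauchy–Schwarz with weights $t_a$ yields

$$(f_j-\bar f_*)^2\le C'\Gamma_j+\frac{C'\sigma_j|z_j|}\varepsilon\sum_{z_l\in\bigcup_aB_{t_a}}|z_l|\,\Gamma_l.\tag{15}$$

**Step 2: a random path.** From $i\in T$, draw $j\sim P_{i\cdot}$. If $|z_j|\le\frac32$, set $k=j$ and call this case (C). Otherwise follow the ray of $j$, draw $l$ uniformly among the points of $B_{t_*}$, and draw $k\sim P_{l\cdot}$. The law $\Pi_{i\cdot}$ of $k$ satisfies $\Pi_{ik}\le Cr_k^2/\varepsilon$. If $p^T$ attains $A_T(f)$, then

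$$S\le2\sum_Tw_T\sum_ip_i^T(f_i-(\Pi f)_i)^2+2\sum_Tw_T\sum_{i,k}p_i^T\,\Pi_{ik}f_k^2.\tag{16}$$

Outside case (C), we have
$$\sigma_j\le C\sigma_T,\qquad|z_j|\le CR_T,\qquad\operatorname{dist}(\hat z_j,\Theta_T)\le C\sigma_T .$$
These bounds follow from $|z_j-z_i|\le Cr_i$, together with $\sigma_j\le C$ when $\sigma_T$ is not small. Every point $z_l$ of a ball on the ray has $c'\sigma_j\le\sigma_l\le C'\sigma_j$, $|z_l|\le2|z_j|$ and $|\hat z_l-\hat z_j|\le C\sigma_j$. By (13), the tubes whose balls can contain a given $z_l$ have total weight at most $C'\varepsilon/(\sigma_l|z_l|^2)\le C'\varepsilon/r_l^2$.

**Step 3: the first term of (16).** With $g=f-Pf$,
$$f_i-(\Pi f)_i=g_i+\mathbb E\big[f_j-\bar f_*+g_l\,;\ \text{not (C)}\big].$$
Since $w_Tp_i^T\le\sigma_T\le C$, the terms $g_i^2$ contribute at most $C|g|^2$. The laws of $j$ and $l$ have point masses at most $C'r_j^2/\varepsilon$ and $C'r_l^2/\varepsilon$. So, by Step 2, the terms $\Gamma_j$ and $g_l^2$ contribute at most $C'(\mathcal D(f)+|g|^2)$.

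In the last term of (15), the coefficient of $\Gamma_l$, multiplied by $w_T$, is at most $C'(\sigma_l/\sigma_T)(|z_l|/R_T)$. Its sum over the tubes that can reach $l$ is a double geometric series, bounded by $C'$. The first term of (16) is thus at most $C'\mathcal D(f)$.

**Step 4: the second term of (16).** In case (A), $|z_k-t_*z_j|+r_k\le C\theta t_*r_j$. For small $\theta$, the index $k$ therefore lies in a tube $T'$ with $\sigma_{T'}\le C\theta\sigma_T$ and $R_{T'}\le CR_T$, whose directions are within $C\sigma_T$ of $\Theta_T$. By (13), the tubes $T$ that can reach a given $T'$ in this way have total weight at most $C\theta w_{T'}$. For each of them $\sum_{i}\sum_{k\in T'}p_i^T\Pi_{ik}f_k^2\le CA_{T'}(f)$, because $\Pi_{ik}\le C/n_{T'}$. So case (A) contributes at most $C\theta S$.

In case (B), $t_*z_j$ lies in the core, so $|z_k-t_*z_j|+r_k\le Ch$. Ending at a given $k$ requires $|U-|z_k||\le Ch$, and hence has probability at most $Ch\cdot h^2/\varepsilon$. By (13) and $\sigma_T\ge ch$, the tubes concerned have total weight at most $C\varepsilon/h$. This case contributes at most $Ch^2|f|^2$.

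In case (C), $|z_i-z_j|\ge|z_i|/4$, so $\sigma_T\ge c$. These tubes have total weight at most $C\varepsilon$, and $P_{ik}\le Ch^2/\varepsilon$. This case also contributes at most $Ch^2|f|^2$.

Altogether $S\le C'\mathcal D(f)+C\theta S+Ch^2|f|^2$. Choose $\theta$ with $C\theta\le\frac12$. ∎

**Lemma 13.** *For every $\eta>0$ there is a compact $K\subset\mathcal M$ such that, for all large $N$ and all $f$,*
$$\frac1N\sum_{X_i\notin K}f_i^2\le\eta\big(\mathcal E_N(f)+\|f\|_N^2\big).$$

*Proof.* For $J\subset T$ we have $\sum_{i\in J}f_i^2\le\max(|J|,n_T)A_T(f)$. Suppose that the norms $|z_i|$, $i\in J$, lie in an interval of length $2\delta R_T$. Lemma 5 gives $|J|\le C(1+\delta/\sigma_T)n_T$, so

$$\sum_{i\in J}f_i^2\le C(\sigma_T+\delta)\,\sigma_T^{-2}\,w_TA_T(f).\tag{17}$$

Taking $J=T$ shows that the tubes with $\sigma_T\ge Ah$ contribute at most $CA^{-2}h^{-2}S$. By (11) and $\alpha>2$, the other tubes lie in a ball $B(0,R)$ with $R=R(A)$. By Assumption 1, the union of the core and
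$$\{tz:\ z\in\overline\Sigma,\ |z|\le R,\ 0<t\le1-\delta,\ |tz|\ge1\}$$
is a compact subset of $\Sigma$. Let $K$ be a compact neighbourhood of it in $\Sigma$.

Let $z^*$ be an outermost point of one of these tubes. Any point of the tube with $|z_i|\le(1-\delta)|z^*|$ is within $O(h)$ of $|z_i|\hat z^*$, so it lies in $K$. By (17) and $\sigma_T\ge ch$, the remaining points of all these tubes contribute at most $C(Ah+\delta)h^{-2}S$. Apply Proposition 12, with $A$ large and $\delta$ small. ∎

### B.4 Convergence of the forms

We now follow the variational approach of García Trillos and Slepčev (2018), in the original coordinates.

**Lemma 14.** *Restrictions of functions $f\in C_c^\infty(\mathbb R^p)$ are dense in $\mathcal H$, and they satisfy $\limsup\mathcal E_N(f)\le\mathcal E(f)$.*

*Proof.* Let $f\in\mathcal H$. By truncation, we may take it bounded. By Hölder's inequality, a cut-off at radius $R$ has energy $O(R^{-2+2d/(d+2)})\to0$, so we may take the support of $f$ bounded. By a partition of unity and mollification, we may take $f$ smooth on $\mathcal M$.

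For $t\in[\frac12,1)$, let $\Phi_t(z)=z$ for $|z|\le2$, and $\Phi_t(z)=(2+t(|z|-2))\hat z$ otherwise. These maps are uniformly bi-Lipschitz, satisfy $\rho\circ\Phi_t\ge c\rho$, and send bounded subsets of $\overline\Sigma$ into compact subsets of $\Sigma$. So the functions $f\circ\Phi_t$ are Lipschitz with bounded support, and are bounded in $\mathcal H$. They converge to $f$ pointwise as $t\to1$, hence weakly.

After extension to $\mathbb R^p$ and mollification, each of them is a weak limit in $\mathcal H$ of functions in $C_c^\infty(\mathbb R^p)$. A closed subspace is weakly closed, which proves density.

Now let $f\in C_c^\infty(\mathbb R^p)$. Let $K_0\subset\mathcal M$ be compact, with a compact neighbourhood $K$. By Lemma 10, (9), (12) and Taylor's formula, the edges within $K$ contribute to $\mathcal E_N(f)$ at most
$$\int_K\frac{\ell^2}{2(d+4)}|\nabla f|^2d\mu+o(1)\le\mathcal E(f)+o(1).$$

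Assign every other edge to an endpoint $i$ of larger radius. Then $X_i\notin K_0$, since otherwise the edge has length $O(h)$ and lies in $K$. The edges assigned to $i$ contribute at most $C\min(r_i^2,1)/(Nh^2)$, and contribute nothing unless $B(X_i,3r_i)$ meets $\operatorname{supp}f$. We split the indices for which it does into three groups.

- There are $O(\varepsilon)$ with $r_i\ge1$, by Lemma 5. They contribute $O(h^d)$.
- Those with $r_i\in[s,2s)$, $s\le1$, lie in a fixed bounded part of $\mathcal M$, so they number at most $Cs^{-d}\varepsilon/s^2$. Hence those with $Ah\le r_i<1$ contribute $O(A^{-d})$.
- The rest contribute at most $CA^2\mu(K_0^c)+o(1)$.

Take $A$ large, and then $K_0$ large. ∎

Write $f^N\to f$ if $\|f^N-\varphi\|_N\to\|f-\varphi\|_{L^2(\mu)}$ for every $\varphi\in C_c(\mathcal M)$. This convergence respects linear combinations and inner products.

**Lemma 15.** *If $\|f^N\|_N$ and $\mathcal E_N(f^N)$ are bounded, then a subsequence converges to some $f\in\mathcal H$. Along any subsequence converging to $f$, we have $\mathcal E(f)\le\liminf\mathcal E_N(f^N)$.*

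*Proof.* We use a standard fact (Bourgain et al., 2001; Ponce, 2004). Let $O\subset\mathbb R^d$ be open, let $J(w)=[a-|w|^2]_+$ with $a>0$, and let $h\to0$. Suppose that $F_N$ is bounded in $L^2(O)$ and that
$$I_N=h^{-d-2}\iint_{O\times O}J\Big(\frac{y-y'}h\Big)\big(F_N(y)-F_N(y')\big)^2dy\,dy'$$
is bounded. Then $(F_N)$ is precompact in $L^2_{\rm loc}(O)$. Along a subsequence with limit $F$, we have $\int J(w)w_1^2dw\int_O|\nabla F|^2\le\liminf I_N$.

Pass to a subsequence along which $N^{-1}\sum f_i^N\delta_{X_i}$ converges vaguely. By Cauchy–Schwarz, the limit is $f\mu$ with $f\in L^2(\mu)$. Fix a compact set and a small $\eta$. Around each of its points there is a chart $O$ in which distances, volume, $\rho$ and $\ell$ are within a factor $1\pm\eta$ of their flat or constant values.

Take a grid of cubes of side $\eta h$, and keep those contained in $O$. By (9), each cube $Q$ contains $(1+o(1))N\mu(Q)$ points. Let $F_N$ equal the mean of $f^N$ on each cube. By Lemma 10, the edges inside cubes give
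$$N^{-1}\sum_{X_i\text{ in a cube}}\big(f_i^N-F_N(X_i)\big)^2\le C_\eta h^2\mathcal E_N(f^N)\to0 .$$
By Lemma 10 and Jensen's inequality, the edges within $O$ contribute to $\mathcal E_N(f^N)$ at least $(1-C\eta)\rho^2I_N/2$. Here $a=\ell^2-C\eta$, and $I_N$ is taken over any fixed relatively compact open subset of $O$.

Hence $F_N\to f$ in $L^2_{\rm loc}(O)$. By (12), the lower limit of this contribution is at least $(1-C\eta)$ times the part of $\mathcal E(f)$ over $O$. Sum over finitely many disjoint charts that cover the compact set up to a null set. Letting $\eta\to0$ and exhausting $\mathcal M$ gives the inequality.

The local convergence also gives $N^{-1}\sum\varphi(X_i)(f^N_i)^2\to\int\varphi f^2d\mu$ for $\varphi\in C_c(\mathcal M)$. By Lemma 13, $\|f^N\|_N\to\|f\|$, so $f^N\to f$. ∎

*Proof of Theorem 3.* Apply Lemmas 13 and 14 to $f\in C_c^\infty(\mathbb R^p)$, and use density. This gives $\int_{K^c}f^2d\mu\le\eta(\mathcal E(f)+\|f\|^2)$ for all $f\in\mathcal H$. With Rellich's theorem, it follows that $\mathcal H$ embeds compactly in $L^2(\mu)$. The spectrum is therefore discrete, and $\lambda_2>0$ because $\mathcal M$ is connected.

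By Lemmas 14 and 15, $\mathcal E_N\to\mathcal E$ on every finite-dimensional space of test functions. The min-max principle and density give $\limsup\lambda_k^N\le\lambda_k$.

By Lemma 15, every subsequence has a further one along which orthonormal eigenvectors $v_1^N,\dots,v_k^N$ converge to orthonormal functions $f_1,\dots,f_k$. On their span, $\mathcal E(f)\le\liminf\lambda_k^N\,\|f\|^2$. Thus $\lambda_k^N\to\lambda_k$.

Moreover $\mathcal E(f_a)\le\lambda_a$ for each $a\le k$. By induction on $a$, each $f_a$ is an eigenfunction with eigenvalue $\lambda_a$. Finally, approximating $f_k$ by functions in $C_c(\mathcal M)$ and using the law of large numbers for a basis of its eigenspace gives $\|v_k^N-f_k\|_N\to0$. ∎

## References

- S. Agmon (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.
- T. Berry and J. Harlim (2016). Variable bandwidth diffusion kernels. arXiv:1406.5064.
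- T. Berry and T. Sauer (2019). Consistent manifold representation for topological data analysis. arXiv:1606.02353.
- J. Bourgain, H. Brezis and P. Mironescu (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, IOS Press.
- J. Calder and N. García Trillos (2022). Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. arXiv:1910.13476.
- X. Cheng and B. Landa (2024). Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.
- H.-L. de Kergorlay (2021). Which sampling densities are suitable for spectral clustering on unbounded domains? arXiv:2104.02147.
- V. Divol (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
- N. García Trillos and D. Slepčev (2018). A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45.
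- A. Garriz-Molina, A. González-Sanz and G. Mordant (2024). Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. Preprint.
- A. González-Sanz, E. del Barrio and M. Nutz (2025). Sample complexity of quadratically regularized optimal transport. Preprint.
- A. González-Sanz, R. S. Gvalani and L. Koch (2026). Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.
- A. González-Sanz and M. Nutz (2026a). Geometry and convergence of quadratically regularized optimal transport I, II. arXiv:2609.20400, arXiv:2610.02077.
- A. González-Sanz and M. Nutz (2026b). Stability of quadratically regularized optimal transport. arXiv:2605.27883.
- A. González-Sanz, M. Nutz and A. J. Stromme (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
- R. S. Gvalani and L. Koch (2026). Sparsity and uniform regularity for regularised optimal transport. arXiv:2601.05130.
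- B. Landa, R. R. Coifman and Y. Kluger (2021). Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. arXiv:2006.00402.
- R. R. Mettu and C. G. Plaxton (2003). The online median problem. *SIAM J. Comput.* 32.
- M. Nutz (2024). Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847.
- A. C. Ponce (2004). An estimate in the spirit of Poincaré's inequality. *J. Eur. Math. Soc.* 6.
- J. Wiesel and X. Xu (2024). Sparsity of quadratically regularized optimal transport: bounds on concentration and bias. arXiv:2410.03425.
- C. L. Wormell and S. Reich (2021). Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.* 59.
- R. Zass and A. Shashua (2006). Doubly stochastic normalization for spectral clustering. *NeurIPS* 19.
- S. Zhang, G. Mordant, T. Matsumoto and G. Schiebinger (2023). Manifold learning with sparse regularised optimal transport. arXiv:2307.09816.
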